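\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{An Exact Ergodic-Like Condition for Finite-Time Analysis of Biased Stochastic Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-time bounds for stochastic approximation (SA), including those for temporal-difference and Q-learning, rest on sufficient conditions on the noise. Wang, Li, and Giannakis proposed to replace the usual Markov and mixing hypotheses by a single ``ergodic-like'' condition. This paper finds the exact one. For an arbitrary noise sequence, the dimension-free bound $\E\|\Theta_k\|^2\le Ce^{-c\epsilon k}\|\Theta_0\|^2+C\epsilon$ holds for all Lipschitz recursions with a smooth Lyapunov function of quadratic growth \emph{if and only if} i) the conditional bias of long blocks is small on average, with exponentially high probability; and ii) the second moments of partial sums grow at most linearly. Condition i) alone is equivalent to uniform mean-square stability, and it makes the error of each recursion comparable to that of a moving average of its noise. The converse holds because a slowly moving recursion with a stable mean field can record its noise and bet on it. For stationary Gaussian noise the answer is spectral. Every recursion has mean-square error $O(\epsilon)$ if and only if the spectral density is bounded, and the bound is dimension-free if and only if, in addition, the logarithm of the density is integrable.
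\end{abstract}

\section{Introduction}\label{sec:intr}

Stochastic approximation (SA) \cite{RM} is the common form of many recursive algorithms in signal processing, control, and machine learning. Its classical theory is asymptotic \cite{KY}. Much of the recent work seeks instead bounds that are valid at every iteration; see \cite{CM} for a survey.

A main reason is reinforcement learning (RL). Temporal-difference (TD) learning and Q-learning draw their data from one trajectory, so each update is biased given the past. Finite-time analyses control this bias through a model of the data, usually a geometrically mixing Markov chain \cite{BRS,SY,CZ,DMNSW,BCDKM}. Wang, Li, and Giannakis \cite{WLG} suggested that only the \emph{average} bias over many consecutive steps should matter, and built a multistep Lyapunov function to exploit this. They aimed at one theorem for unmodified nonlinear recursions, valid from the first iteration under a very general noise, with constants determined by the noise and by the Lipschitz and Lyapunov parameters. This raises a basic question: \emph{for which noise sequences is such a theorem true?}

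The objective of this paper is to answer that question, with no Markov, stationarity, or mixing hypothesis. Our contributions are as follows.
\begin{itemize}
\item[i)] We give an ergodic-like condition that is necessary and sufficient for mean-square stability of the whole class of recursions. Together with a second-moment condition, it is necessary and sufficient for the $O(\epsilon)$ finite-time bound (Theorem~\ref{th:exact}).
\item[ii)] Under the ergodic-like condition alone, we determine every moment of the error of each recursion, up to a constant factor and an exponentially small term (Theorem~\ref{th:finite}). For stationary noise we also find the exact condition for bounds in probability (Theorem~\ref{th:prob}).
\item[iii)] We evaluate these conditions for stationary Gaussian noise (Theorem~\ref{th:gauss}). Moment bounds are governed by the supremum of the spectral density, and independence of the dimension by Szeg\H{o}'s condition. In particular, $O(\epsilon)$ bounds hold for some noises that do not mix, and in each fixed dimension even for some whose future is determined by their past.
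\end{itemize}
The main work is the converse. An iterate moves by $O(\epsilon)$ per step and is pulled toward the origin, so one might expect it to know little about the past of the noise. We show that in high dimension it can retain all of that past and turn any predictable bias into exponential growth.

Section~\ref{sec:setup} formulates the problem, and Section~\ref{sec:main} states the general results. Section~\ref{sec:app} applies them to Markov noise, Gaussian noise, and RL. Section~\ref{sec:past} discusses earlier work, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$. We write $\mu(h)=\int h\,d\mu$ and $\|\nu-\mu\|_{\TV}=\sup_{|h|\le1}|\nu(h)-\mu(h)|\in[0,2]$. Positive constants $c,C$ may change from line to line. They never depend on the dimension $d$.

\section{Background and problem set-up}\label{sec:setup}

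Let $\{X_k\}_{k\ge0}$ be any random sequence in a standard Borel space $\cX$. Let $\mu$ be a probability measure on $\cX$, not a point mass, which plays the role of the long-run law of the noise. We study the recursion
\begin{equation}\label{eq:sa}
\Theta_{k+1}=\Theta_k+\epsilon f(\Theta_k,X_k),\qquad k=0,1,2,\ldots
\end{equation}
with a deterministic $\Theta_0\in\R^d$, a stepsize $\epsilon\in(0,1]$, and a measurable $f:\R^d\times\cX\to\R^d$. Its mean field is $\bar f(\theta)=\int f(\theta,x)\mu(dx)$.

\begin{assumption}\label{as:lip}
For all $\theta,\theta',x$, we have $\|f(\theta,x)-f(\theta',x)\|\le\|\theta-\theta'\|$ and $\|f(0,x)\|\le1$.
\end{assumption}

\begin{assumption}\label{as:lyap}
We have $\bar f(0)=0$. There are $\kappa\ge1$ and a function $W$ with $2\kappa$-Lipschitz gradient such that, for all $\theta$,
\[
\|\theta\|^2\le W(\theta)\le\kappa\|\theta\|^2,\qquad \nabla W(\theta)^\top\bar f(\theta)\le-\|\theta\|^2/\kappa .
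\]
\end{assumption}

These are the first two assumptions of \cite{WLG}, with the Lipschitz constant absorbed into the stepsize and the Lyapunov constants merged into $\kappa$. We do not require continuity in $x$ or a second derivative of $W$. Let $\cS(\kappa)$ be the class of all $f$, \emph{in all finite dimensions}, that satisfy both. We say that the noise \emph{admits the finite-time bound} if for every $\kappa$ there are $C,c,\epsilon_0>0$ such that
\begin{equation}\label{eq:goal}
\E\|\Theta_k\|^2\le Ce^{-c\epsilon k}\|\Theta_0\|^2+C\epsilon
\qquad\text{for all } f\in\cS(\kappa),\ \epsilon\le\epsilon_0,\ \Theta_0,\ k\ge0 .
\end{equation}

To state our conditions, let $\{\cF_k\}$ be a filtration such that $X_k$ is $\cF_{k+1}$-measurable. The \emph{natural} filtration is $\cF_k=\sigma(X_0,\ldots,X_{k-1})$. Cut time into blocks $I_i=\{iT,\ldots,iT+T-1\}$ of length $T$. Using regular conditional laws, define the \emph{bias of block $i$} by
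\begin{equation}\label{eq:delta}
\Delta_i(T):=\|\nu_i-\mu\|_{\TV},\qquad \nu_i:=\frac1T\sum_{k\in I_i}\PP(X_k\in\cdot\mid\cF_{iT}).
\end{equation}

\begin{assumption}\label{as:ergo}
For some such filtration the following holds. For every $\delta>0$ there are $T\ge1$ and $C,c>0$ such that
\[
\PP\Big(\frac1m\sum_{i=j}^{j+m-1}\Delta_i(T)>\delta\Big)\le Ce^{-cm}\qquad\text{for all } j\ge0,\ m\ge1 .
\]
\end{assumption}

\begin{assumption}\label{as:var}
There is $\tau\ge1$ such that $\E\big(\sum_{k=j}^{j+n-1}[h(X_k)-\mu(h)]\big)^2\le\tau n$ for all $j\ge0$, $n\ge1$, and measurable $h:\cX\to[-1,1]$.
\end{assumption}

Assumption~\ref{as:ergo} imposes no rate of averaging, since $T$ may depend on $\delta$ in any way. Individual blocks may be heavily biased. It asks only that a long stretch with a sizable average bias be exponentially unlikely.

\begin{remark}\label{rmk:source}
The ergodic-like assumption of \cite{WLG} bounds a block bias conditioned on $X_0$, whereas the proof there conditions on the current iterate. The difference matters. Let $X_0=0$, let $X_1=X_2=\cdots$ be one fair random sign, and put $f(\theta,x)=(2x-1)\theta$. Then $\E[f(\theta,X_k)\mid X_0]=-\theta$ for all $k$, so there is no bias given $X_0$. Yet $\Theta_k=(1-\epsilon)(1+\epsilon)^{k-1}\Theta_0$ with probability $1/2$. The general theorem of \cite{WLG} therefore needs a different hypothesis. We use its multistep idea, but none of its results.
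\end{remark}

\section{Non-asymptotic bounds and their converse}\label{sec:main}

Both directions are best explained through a game. A \emph{$T$-bet} is a sequence of measurable functions $h_i(x)=h_i(X_0,\ldots,X_{iT-1};x)\in[-1,1]$. Its \emph{gain} on block $i$ is
\[
G_i:=\frac1T\sum_{k\in I_i}\big[h_i(X_k)-\mu(h_i)\big]\in[-2,2].
\]
Thus a player sees the past, buys a payoff at its price under $\mu$, and keeps it for $T$ steps. By \eqref{eq:delta}, $\E[G_i\mid\cF_{iT}]\le\Delta_i(T)$. We will show that every recursion is dominated by a bet, and that every bet with finitely many cases is dominated by a recursion.

We first separate the additive part of the noise. Define the moving average
\begin{equation}\label{eq:Y}
Y_{k+1}=(1-\epsilon)Y_k+\epsilon f(0,X_k),\qquad Y_0=0,
\end{equation}
which obeys $\|Y_k\|\le1$. Put $Z_k:=\Theta_k-Y_k$ and $g(\theta,x):=f(\theta,x)-f(0,x)$, and set
\begin{equation}\label{eq:H}
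H(z,x):=\frac{\nabla W(z)^\top g(z,x)}{2\kappa W(z)}\quad(z\ne0),\qquad
\delta_\kappa:=\frac1{10\kappa^3},\qquad a:=\kappa\delta_\kappa,\qquad K:=\frac{12}{\delta_\kappa}.
\end{equation}
The next result is a pathwise multistep Lyapunov inequality. It is proved in Appendix~\ref{pf:path}.

\begin{proposition}\label{prop:path}
Let $f\in\cS(\kappa)$, $\epsilon T\le\delta_\kappa/4$, and $\varrho\in[0,1]$. Consider the $T$-bet given by $h_i=H(Z_{iT},\cdot)$ if $\|Z_{iT}\|>\varrho$, and $h_i=0$ otherwise. Let
\[
R_m:=\max\Big(\{0\}\cup\Big\{\sum_{i=j}^{m-1}(G_i-2\delta_\kappa):\ 0\le j<m,\ \text{with } j=0\text{ or }\|Z_{jT}\|\le K\Big\}\Big).
\]
Then for every noise path and every $k$, with $m=\lfloor k/T\rfloor$ and $C$ depending only on $\kappa$,
\begin{equation}\label{eq:path}
\|\Theta_k\|\le\|Y_k\|+Ce^{\kappa\epsilon TR_m}\Big[e^{-a\epsilon k}\|\Theta_0\|+\epsilon\sum_{n<k}e^{-a\epsilon(k-n)}(\|Y_n\|+\varrho)\Big].
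\end{equation}
\end{proposition}

Under Assumption~\ref{as:ergo}, $R_m$ has an exponential tail. This gives our finite-time bound, which is proved in Appendix~\ref{pf:finite}.

\begin{theorem}\label{th:finite}
Let Assumption~\ref{as:ergo} hold, and fix $\kappa,p\ge1$. There are $\epsilon_0,c>0$, and a constant $C$ depending only on $\kappa$, such that for all $f\in\cS(\kappa)$, $\epsilon\le\epsilon_0$, $\Theta_0$, and $k\ge0$,
\begin{equation}\label{eq:finite}
\|\Theta_k\|_{L^p}\le Ce^{-a\epsilon k}\|\Theta_0\|+C\max_{n\le k}\|Y_n\|_{L^p}+e^{-c/\epsilon}.
\end{equation}
The middle term is sharp for each $f$: if $\Theta_0=0$, then $\max_{n\le k}\|\Theta_n\|_{L^p}\ge\frac13\max_{n\le k}\|Y_n\|_{L^p}$. If Assumption~\ref{as:var} also holds, then for small enough $\epsilon_0$,
\begin{equation}\label{eq:mse}
\E\|\Theta_k\|^2\le Ce^{-2a\epsilon k}\|\Theta_0\|^2+C\tau\epsilon .
\end{equation}
\end{theorem}

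The block length and the tail constants of Assumption~\ref{as:ergo} affect only $\epsilon_0$ and the exponentially small term. The decay rate and the factor $C$ are the same as for independent noise.

We turn to the converse. Call a bet \emph{finite} if there is a finite measurable partition of $\cX$ such that each $h_i$ depends on its arguments only through their cells. The following construction, proved in Appendix~\ref{pf:build}, is the key result of the paper.

\begin{proposition}\label{prop:build}
For every $\delta\in(0,1)$ there is $\kappa$ such that for every $\epsilon\in(0,1]$ there are $T\ge1$ and $c_0,c_1>0$ with the following property. For every finite $T$-bet and all $j\ge0$, $m\ge1$, some $f\in\cS(\kappa)$ and some unit vector $\Theta_0$ satisfy, for every noise path,
\begin{equation}\label{eq:build}
\|\Theta_{(j+m)T}\|\ge c_0\exp\Big(c_1\sum_{i=j}^{j+m-1}(G_i-\delta)\Big).
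\end{equation}
\end{proposition}

The direction of the iterate stores the past, and its length is the capital of the player. Each observation is written with amplitude of order $\epsilon^2$, and is then amplified slowly until a Lipschitz function can read it. The point is that $\kappa$, $T$, $c_0$, and $c_1$ do not depend on how much has to be remembered. Only the dimension does.

Combining the two directions gives our main theorem; see Appendix~\ref{pf:exact}.

\begin{theorem}\label{th:exact}
Let $\{X_k\}$ be an arbitrary noise sequence.
\begin{itemize}
\item[(a)] Assumption~\ref{as:ergo} holds if and only if for every $\kappa$ there is a stepsize $\epsilon\in(0,1]$ such that
\begin{equation}\label{eq:bounded}
\sup\big\{\E\|\Theta_k\|^2:\ f\in\cS(\kappa),\ \|\Theta_0\|\le1,\ k\ge0\big\}<\infty .
\end{equation}
In that case it holds for the natural filtration.
\item[(b)] The noise admits the finite-time bound \eqref{eq:goal} if and only if Assumptions~\ref{as:ergo} and~\ref{as:var} hold.
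\end{itemize}
\end{theorem}

\begin{remark}
Theorems~\ref{th:finite} and~\ref{th:exact} give a dichotomy. Either \eqref{eq:finite} holds for all classes and all moments, or there is one class $\cS(\kappa)$ on which the second moment is unbounded at every stepsize.
\end{remark}

The exponential tail in Assumption~\ref{as:ergo} is needed because moments are sensitive to rare events. For bounds in probability, the mean bias decides. Suppose that $\{X_k\}$ is stationary with marginal $\mu$. Extend it to $k\in\mathbb Z$, take $\cF_k=\sigma(X_n:n<k)$ in \eqref{eq:delta}, and put
\[
\sigma(T):=\E\,\Delta_0(T),\qquad\sigma_*:=\inf_{T\ge1}\sigma(T)\in[0,2].
\]
The next theorem is proved in Appendix~\ref{pf:prob}.

\begin{theorem}\label{th:prob}
Let $\{X_k\}$ be stationary with marginal $\mu$.
\begin{itemize}
\item[(a)] If $\sigma_*=0$, then for every $\kappa$ there is $C$ such that, for every $r>0$,
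\[
\lim_{\epsilon\to0}\ \sup_{f\in\cS(\kappa),\,\Theta_0,\,k}\PP\big(\|\Theta_k\|>Ce^{-a\epsilon k}\|\Theta_0\|+r\big)=0 .
\]
\item[(b)] If $0<p<\sigma_*/2$, then there is $\kappa$ such that for every $\epsilon\in(0,1]$ and every $B<\infty$, some $f\in\cS(\kappa)$, unit vector $\Theta_0$, and $k$ satisfy $\PP(\|\Theta_k\|>B)\ge p$.
\end{itemize}
\end{theorem}

\section{Applications to dependent data and reinforcement learning}\label{sec:app}

We now evaluate the conditions. Both pass from $X_k$ to any measurable function of $X_k$, so each positive result below also covers partial observations of the process in question.

\subsection{Markov and uniformly mixing noise}\label{sub:markov}

Assumption~\ref{as:ergo} is immediate if $\Delta_i(T)$ is bounded, uniformly in $i$, by a deterministic quantity that tends to zero with $T$. This covers finite irreducible chains, periodic or not, from any initial law. It also covers stationary $\phi$-mixing sequences with an arbitrarily slow rate.

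It holds too for geometrically ergodic chains, whose bias need not be uniformly small. Suppose that $V\ge1$, $\E V(X_0)<\infty$, and $|P^nh(x)-\mu(h)|\le C\vartheta^nV(x)$ whenever $|h|\le V$, where $\vartheta<1$ and $\mu(V)<\infty$. For $i\ge1$ put $V_i=V(X_{iT-1})$. Then $\Delta_i\le2w_i$, where $w_i=\min\{1,C'V_i/T\}$. Take $u=\delta/(16\mu(V))$, and then $T$ with $C'/T+2uC\vartheta^T\le u$. We get
\[
(1+w_i)\,\E[1+uV_{i+1}\mid\cF_{iT}]\le1+w_i+2u\big(\mu(V)+C\vartheta^TV_i\big)\le e^{\delta/8}(1+uV_i).
\]
Since $1+w_i\ge e^{\Delta_i/4}$, $\sup_i\E V_i<\infty$, and $\Delta_0\le 2$, iteration gives $\E\exp(\frac14\sum_{i=j}^{j+m-1}\Delta_i)\le C''e^{\delta m/8}$. Markov's inequality yields Assumption~\ref{as:ergo}. Assumption~\ref{as:var} follows by summing the geometrically decaying cross moments.

\subsection{Stationary Gaussian noise}\label{sub:gauss}

Let $\{X_k\}$ be a real stationary Gaussian sequence with marginal $\mu=N(0,1)$. Let $\lambda$ be its spectral measure, so that $\E X_0X_k=\int e^{\mathrm ik\omega}\lambda(d\omega)$. Write $\lambda'$ for its density with respect to $d\omega/2\pi$, when there is one. The next theorem is proved in Appendix~\ref{pf:gauss}.

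\begin{theorem}\label{th:gauss}
\begin{itemize}
\item[(a)] Suppose that $\lambda$ has a density $\lambda'\le\Lambda$. There are $c,C$ depending only on $\kappa$ such that every $f\in\cS(\kappa)$ of dimension $d$ satisfies
\[
\E\|\Theta_k\|^2\le Ce^{-2a\epsilon k}\|\Theta_0\|^2+C\Lambda\epsilon\qquad\text{for all }\epsilon\le\frac c{\Lambda d},\ k\ge0 .
\]
\item[(b)] Suppose that $\lambda$ has no bounded density. Then the scalar map
\[
f(\theta,x)=\big(\min\{(|x|-2)_+,1\}-0.1\big)\theta
\]
lies in $\cS(10)$, and $\sup_k\E\,\Theta_k^2=\infty$ for every $\epsilon\in(0,1]$ and $\Theta_0\ne0$.
\item[(c)] Suppose that $\lambda$ has a density. Then $\sigma_*=0$ if $\int\log\lambda'\,d\omega>-\infty$, and $\sigma_*=2$ otherwise.
\item[(d)] The noise admits the finite-time bound \eqref{eq:goal} if and only if $\lambda$ has a bounded density and $\int\log\lambda'\,d\omega>-\infty$.
\end{itemize}
\end{theorem}

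Three examples show the range of behavior.
\begin{itemize}
\item[i)] A step density with two positive values satisfies (d). Because the density has a jump, the sequence is not strongly mixing \cite[Chapter V]{IR}.
\item[ii)] Fractional Gaussian noise with Hurst index above $1/2$ has an unbounded density with an integrable logarithm. It gives dimension-free bounds in probability, yet the second moment in (b) is unbounded at every stepsize.
\item[iii)] Band-limited noise, with $\lambda'=2\cdot\one\{|\omega|\le\pi/2\}$, is determined by its past. Every recursion has error $O(\epsilon)$ once $\epsilon\le c/d$. By Theorem~\ref{th:prob}(b), however, a single class $\cS(\kappa)$ contains, for each stepsize, recursions that become arbitrarily large with probability at least $0.99$.
\end{itemize}

\begin{remark}\label{rmk:window}
We prove (a) and the sufficiency in (d) for vector-valued noise. They therefore apply also to the pairs $(X_k,X_{k+1})$, with $\Lambda$ replaced by $2\Lambda/(1-|\E X_0X_1|)$.
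\end{remark}

\subsection{TD- and Q-learning with linear function approximation}

Let $X_k$ be the $k$-th observed transition $x=(s,u,r,s')$, with a finite action set and $|r|\le\bar r$. The observations need not be Markov. With features $\|\psi(s,u)\|\le1$ and a discount factor $\gamma\in[0,1)$, Q-learning uses
\[
F(\theta,x)=\psi(s,u)\big[r+\gamma\max_{u'}\psi(s',u')^\top\theta-\psi(s,u)^\top\theta\big].
\]
TD(0) is the case of a single action. Following \cite{CZ,WLG}, suppose that for some $c_\psi\in(0,1]$ and all $z$,
\begin{equation}\label{eq:policy}
\gamma^2\,\E_\mu\max_{u'}\big(\psi(s',u')^\top z\big)^2-\E_\mu\big(\psi(s,u)^\top z\big)^2\le-c_\psi\|z\|^2 .
\end{equation}
For TD(0), this holds whenever $s$ and $s'$ have the same law under $\mu$ and $\E_\mu\psi\psi^\top$ is nonsingular.

\medskip\noindent\emph{\textbf{Verifying Assumptions~\ref{as:lip} and~\ref{as:lyap}.}}
The map $F(\cdot,x)$ is $2$-Lipschitz. For $z=\theta-\theta'$, Young's inequality gives
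\[
z^\top\big[F(\theta,x)-F(\theta',x)\big]\le\tfrac12\big[\gamma^2\max_{u'}(\psi(s',u')^\top z)^2-(\psi(s,u)^\top z)^2\big].
\]
By \eqref{eq:policy}, $-\E_\mu F$ is strongly monotone, so it has a unique zero $\theta^*$. Let $L=\max\{2,\bar r+2\|\theta^*\|\}$. Then $f(\theta,x)=F(\theta^*+\theta,x)/L$ lies in $\cS(L/c_\psi)$, with $W=\|\theta\|^2$.

\medskip
Hence Theorem~\ref{th:finite} applies to both algorithms, without projection and from the first iteration, on every data stream that satisfies Assumption~\ref{as:ergo}. By Remark~\ref{rmk:window}, this includes observations of a hidden Gaussian signal as in Theorem~\ref{th:gauss}(d).

\section{Comparison to past work}\label{sec:past}

The problem class and the idea of measuring the Lyapunov drift over $T$ steps come from \cite{WLG}. That paper takes an expectation after each block. We keep the gain of each block as a random multiplier, which is what allows the bias to be large on some blocks. Subtracting an averaged noise as in \eqref{eq:Y} is a known device; see \cite{KY,BC}.

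For Markov noise, finite-time bounds under uniform geometric mixing appear in \cite{BRS,SY,CZ}, and unbounded Markov noise is treated in \cite{HM}. Durmus et al.\ \cite{DMNSW} and Borkar et al.\ \cite{BCDKM} prove moment bounds under multiplicative drift conditions. Each also exhibits a chain outside its hypotheses on which a scalar linear recursion has unbounded moments. These examples are the closest precedents for our converse, and Theorem~\ref{th:gauss}(b) uses the same rare-event mechanism. They concern particular chains and do not identify a necessary condition for general noise. Both papers allow an unbounded Lipschitz modulus, which we do not. Section~\ref{sub:markov} is included to show that the familiar cases are covered.

Beyond Markov noise, sufficient conditions include L-mixing, used with a resetting step in \cite{Ger}, and weak dependence conditions for linear tracking algorithms \cite{GL}. For the LMS algorithm, \cite{GLW} gives a necessary and sufficient excitation condition within a prescribed class of weakly dependent signals. The finite-time bounds of \cite{CYOB} treat an additive noise sequence with long-range dependence. Theorem~\ref{th:gauss}(b) shows that such bounds can fail once the noise multiplies the iterate.

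Exact noise conditions were known for the pathwise convergence of SA with additive noise and vanishing stepsizes \cite{WCK}. They constrain the realized error sequence and give no moment bounds. Ours constrain the law of the driving process and characterize a finite-time bound. We know of no earlier counterpart of Proposition~\ref{prop:build}, nor of an earlier link between SA and Szeg\H{o}'s condition.

\section{Conclusions}\label{sec:conc}

We determined the noise sequences for which nonlinear SA has a dimension-free finite-time bound. Stability is equivalent to an ergodic-like condition on the conditional bias of blocks. Once it holds, the error is that of a moving average. For Gaussian noise the conditions reduce to a bounded spectral density with an integrable logarithm.

The converse concerns the whole class $\cS(\kappa)$, and a particular algorithm may tolerate more noise. We have not determined the exact condition for the subclass with a strongly monotone mean field. In a fixed dimension we have settled only the Gaussian case, and we do not know whether the factor $1/d$ in Theorem~\ref{th:gauss}(a) is sharp.

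\appendix

\section{Proof of Proposition~\ref{prop:path}}\label{pf:path}

Write $\delta=\delta_\kappa$ and $\eta=\epsilon T$, so that $\kappa\eta\le1/40$. The map $g(\cdot,x)$ is $1$-Lipschitz, vanishes at $0$, and has mean $\bar f$. Since $\|\nabla W(z)\|\le2\kappa\|z\|$, the function $N:=\sqrt W$ is $\kappa$-Lipschitz, and
\[
|H(z,x)|\le1,\qquad\mu(H(z,\cdot))\le-\frac1{2\kappa^3}=-5\delta .
\]
By \eqref{eq:sa} and \eqref{eq:Y},
\begin{equation}\label{eq:Z}
Z_{k+1}=Z_k+\epsilon\big[g(\Theta_k,X_k)+Y_k\big]=Z_k+\epsilon g(Z_k,X_k)+\epsilon e_k,\qquad\|e_k\|\le2\|Y_k\| .
\end{equation}

Fix a block, and put $t=iT$ and $z=Z_t$. Let $\tilde Z$ solve \eqref{eq:Z} with $e_k=0$ and $\tilde Z_t=z$. For $t\le k\le t+T$, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\|\tilde Z_k-z\|\le2\eta\|z\|,\qquad\|Z_k-\tilde Z_k\|\le3\epsilon\sum_{n=t}^{k-1}\|Y_n\| .
\end{equation}
Thus $\tilde Z_{t+T}$ is within $2\eta^2\|z\|$ of $z+\epsilon\sum_{k\in I_i}g(z,X_k)$. If $\|z\|>\varrho$, smoothness of $W$ and $4\eta\le\delta$ yield
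\begin{align*}
W(\tilde Z_{t+T})&\le W(z)+\epsilon\sum_{k\in I_i}\nabla W(z)^\top g(z,X_k)+8\kappa\eta^2\|z\|^2\\
&\le W(z)\big[1+2\kappa\eta(G_i-5\delta+4\eta)\big]\le W(z)\,e^{2\kappa\eta(G_i-4\delta)} .
\end{align*}
If $\|z\|\le\varrho$, then $G_i=0$ and $N(\tilde Z_{t+T})\le N(z)+2\kappa\eta\varrho\le e^{-4\kappa\eta\delta}N(z)+3\kappa\eta\varrho$. Put $N_i=N(Z_{iT})$ and $B_i=\epsilon\sum_{n\in I_i}(\|Y_n\|+\varrho)\le2\eta$. In both cases, \eqref{eq:gron} gives
\[
N_{i+1}\le e^{\kappa\eta(G_i-4\delta)}N_i+3\kappa B_i .
\]
The exponential factor here is at least $1/2$. If $\|z\|>K$, then $3\kappa B_i\le6\kappa\eta\le\kappa\eta\delta N_i/2$, so the last term is absorbed on replacing $4\delta$ by $3\delta$. Therefore
\[
N_{i+1}\le e^{\kappa\eta(G_i-3\delta)}\big(N_i+6\kappa B_i\one\{\|Z_{iT}\|\le K\}\big).
\]
Iterating, and using the definition of $R_m$, we obtain
\[
N_m\le e^{\kappa\eta R_m}\Big(e^{-a\eta m}N_0+6\kappa\sum_{j<m}e^{-a\eta(m-j)}B_j\Big).
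\]
Now $\|Z_{mT}\|\le N_m$ and $N_0\le\sqrt\kappa\|\Theta_0\|$. Applying \eqref{eq:gron} on the last, incomplete block proves \eqref{eq:path}. \qed

\section{Proof of Theorem~\ref{th:finite}}\label{pf:finite}

For any bet, $D_i:=G_i-\E[G_i\mid\cF_{iT}]$ is a martingale difference whose conditional range has length at most $2$. By the Azuma--Hoeffding inequality, for either sign,
\begin{equation}\label{eq:azuma}
\PP\Big(\pm\sum_{i=j}^{j+n-1}D_i>\delta n\Big)\le e^{-\delta^2n/2}.
\end{equation}

Take $T$ from Assumption~\ref{as:ergo} with $\delta=\delta_\kappa$. Let $\epsilon T\le\delta_\kappa/4$, and apply Proposition~\ref{prop:path} with $\varrho=0$. Since $G_i\le\Delta_i+D_i$, the gains on any $n$ consecutive blocks sum to more than $2\delta_\kappa n$ with probability at most $Ce^{-cn}$. As $G_i\le2$, the event $R_m>r$ requires this for the last $n$ blocks, for some $n>r/2$. Summing over $n$ shows that $R_m$ has an exponential tail. Hence there are $b,C_1>0$, depending only on $\kappa$ and the noise, with $\E e^{2bR_m}\le C_1$.

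Put $M=e^{\kappa\epsilon TR_m}$. If $p\kappa\epsilon T\le b$, then
\[
\E\big[M^p\one\{M>e\}\big]\le C_1e^{-b/(\kappa\epsilon T)} .
\]
The bracket in \eqref{eq:path} is surely at most $e^{-a\epsilon k}\|\Theta_0\|+1/a$. Its $L^p$ norm is at most $e^{-a\epsilon k}\|\Theta_0\|+a^{-1}\max_{n\le k}\|Y_n\|_{L^p}$. Using the first bound on $\{M>e\}$ and the second on $\{M\le e\}$ gives \eqref{eq:finite} for small $\epsilon$.

For sharpness, rewrite \eqref{eq:Z} as $Z_{k+1}=(1-\epsilon)Z_k+\epsilon[g(\Theta_k,X_k)+\Theta_k]$. If $\Theta_0=0$, this gives $\|Z_k\|_{L^p}\le2\max_{n\le k}\|\Theta_n\|_{L^p}$. The claim follows from $Y_k=\Theta_k-Z_k$.

Finally, \eqref{eq:mse} follows from \eqref{eq:finite} and the next lemma.

\begin{lemma}\label{le:var}
Under Assumption~\ref{as:var}, $\E\|Y_k\|^2\le2\tau\epsilon$ for all $k$ and all $f\in\cS(\kappa)$.
\end{lemma}

\begin{proof}
We pass from scalars to vectors by the usual proof of the little Grothendieck inequality \cite{Pis}. Let $\phi=f(0,\cdot)$, and let $S_n(h)=\sum_{l=k-n}^{k-1}[h(X_l)-\mu(h)]$ for $n\le k$. For an independent $\xi\sim N(0,I_d)$, put $h_\xi(x)=\|\phi(x)\|\operatorname{sign}(\xi^\top\phi(x))$. Then $|h_\xi|\le1$ and $\E_\xi[\xi h_\xi(x)]=\sqrt{2/\pi}\,\phi(x)$. Bessel's inequality gives $\frac2\pi\|S_n(\phi)\|^2\le\E_\xi S_n(h_\xi)^2$, so $\E\|S_n(\phi)\|^2\le2\tau n$.

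Since $\mu(\phi)=0$, we have $Y_k=\epsilon\sum_{n\ge1}\epsilon(1-\epsilon)^{n-1}S_{\min\{n,k\}}(\phi)$. The weights $\epsilon(1-\epsilon)^{n-1}$ form a probability law with mean $1/\epsilon$. Jensen's inequality finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:build}}\label{pf:build}

Put $\alpha=\delta/20$, $\beta=\alpha^2$, $\kappa=1000/\beta$, and $\eta=\epsilon/1000$. We construct a $1000$-Lipschitz map $\tilde f$ such that $\|\tilde f(0,x)\|\le1$, $\mu(\tilde f(0,\cdot))=0$, and
\begin{equation}\label{eq:diss}
\theta^\top\mu(\tilde f(\theta,\cdot))\le-\tfrac\beta2\|\theta\|^2 .
\end{equation}
Then $f=\tilde f/1000$ lies in $\cS(\kappa)$ with $W=\|\theta\|^2$, and \eqref{eq:sa} reads $\Theta_{k+1}=\Theta_k+\eta\tilde f(\Theta_k,X_k)$.

Let $n=(j+m)T$. A \emph{word} is a sequence $v=(v_0,\ldots,v_{k-1})$ of cells of the partition of the bet, of length $|v|=k\le n$. For $|v|<n$, let $vx$ be the word $v$ followed by the cell $[x]$ of $x$.

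\medskip\noindent\emph{Step 1: recording the past.}
Let $\zeta(t)=\min\{t,1-t\}$. Define $\varphi_1=\eta^2/2$ and $\varphi_{l+1}=\varphi_l+\eta^2\zeta(\varphi_l)$, so that $\varphi_l$ increases to $1$. Fix integers $D\ge1/\eta$ with $\varphi_D\ge1/2$, and $T\ge12D/\delta$. They depend only on $\epsilon$ and $\delta$.

Take orthonormal vectors $\mathbf e_*$ and $\mathbf e_{l,\ell}$, where $0\le l<n$ and $\ell$ is a cell. For $|v|=k$ set
\[
A(v)=\eta k\,\mathbf e_*+A^\circ(v),\qquad A^\circ(v)=\sum_{l<k}\varphi_{k-l}\,\mathbf e_{l,v_l} .
\]
The map $A$ is injective. With $\zeta$ applied to each coordinate,
\[
U(v,x):=A(vx)-A(v)=\eta\,\mathbf e_*+\tfrac12\eta^2\,\mathbf e_{k,[x]}+\eta^2\zeta(A^\circ(v)).
\]
The three terms are orthogonal. The last has squared norm at most $\sum_l(\varphi_{l+1}-\varphi_l)^2\le\eta^2/2$, because the increments are at most $\eta^2/2$ and sum to at most $1$. Hence $\|U\|\le2\eta$.

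The middle term depends on $v$ only through its length, and words of different lengths have $\|A(v)-A(w)\|\ge\eta$. As $\zeta$ is $1$-Lipschitz, $\|U(v,x)-U(w,x)\|\le2\eta\|A(v)-A(w)\|$. With $\operatorname{dist}(v,w):=\min\{1,\|A(v)-A(w)\|\}$, we conclude that
\begin{equation}\label{eq:U}
\|U(v,x)\|\le2\eta,\qquad\|U(v,x)-U(w,x)\|\le4\eta\operatorname{dist}(v,w).
\end{equation}

\medskip\noindent\emph{Step 2: moving the record onto a sphere.}
The vectors $A(v)$ grow with $n$. To bound them we use the Gaussian kernel embedding \cite{Sch}. Let $\xi$ be a standard Gaussian vector, and regard $\Phi(p)=e^{\mathrm i\xi^\top p}$ as a unit vector in complex $L^2$, viewed as a real Hilbert space. Then $\|\Phi(p)-\Phi(p')\|^2=2(1-e^{-\|p-p'\|^2/2})$, and so
\[
\tfrac12\min\{1,\|p-p'\|\}\le\|\Phi(p)-\Phi(p')\|\le\|p-p'\| .
\]
Also $\|\Phi(p)-\Phi(p')\|_{L^4}\le\min\{2,3^{1/4}\|p-p'\|\}$, and
\[
[\Phi(p+u)-\Phi(p)]-[\Phi(p'+u')-\Phi(p')]=[\Phi(p)-\Phi(p')][\Phi(u)-1]+\Phi(p')[\Phi(u)-\Phi(u')].
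\]
Take $p=A(v)$, $p'=A(w)$, $u=U(v,x)$, and $u'=U(w,x)$. By H\"older's inequality and \eqref{eq:U}, the right side has norm at most $10\eta\operatorname{dist}(v,w)$.

The finitely many distinct unit vectors $\Psi(v):=\Phi(A(v))$ span a Euclidean space, which we identify with $\R^{d-1}$. Put $\Xi(v,x)=[\Psi(vx)-\Psi(v)]/\eta$. Since $\operatorname{dist}(v,w)\le2\|\Psi(v)-\Psi(w)\|$,
\begin{equation}\label{eq:Xi}
\|\Xi(v,x)\|\le2,\qquad\|\Xi(v,x)-\Xi(w,x)\|\le20\|\Psi(v)-\Psi(w)\| .
\end{equation}
In particular, $\|\Psi(vx)-\Psi(wx)\|\le21\|\Psi(v)-\Psi(w)\|$.

\medskip\noindent\emph{Step 3: reading the bet.}
For $k=iT+l$ with $0\le l<T$, define the ramp
\[
\chi(k)=\min\{1,(l-D)_+/D,(T-l)/D\}\quad\text{if } j\le i<j+m,\qquad\chi(k)=0\quad\text{otherwise}.
\]
It is $\eta$-Lipschitz in $k$. On each of the $m$ active blocks it equals $1$ at all but at most $3D$ times. A word $v$ of length $k\in I_i$ determines $h_i$. Put
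\[
\Gamma(v,x)=\chi(k)\,[h_i(x)-\mu(h_i)].
\]
Then $|\Gamma|\le2$ and $\mu(\Gamma(v,\cdot))=0$. We claim that
\begin{equation}\label{eq:Gamma}
|\Gamma(v,x)-\Gamma(w,x)|\le8\operatorname{dist}(v,w)\le16\|\Psi(v)-\Psi(w)\| .
\end{equation}
This is clear if $\operatorname{dist}(v,w)\ge1/2$. Otherwise the lengths $k,k'$ of $v,w$ differ by less than $D/2$. Suppose that $\chi(k)$ and $\chi(k')$ are both positive. Then $k$ and $k'$ lie in the same block $I_i$, more than $D$ steps after its start. All letters before time $iT$ thus have weight at least $1/2$ in $A(v)$ and $A(w)$. These letters must agree, so $v$ and $w$ determine the same $h_i$. In this case, and also when one of the two ramp values vanishes,
\[
|\Gamma(v,x)-\Gamma(w,x)|\le2|\chi(k)-\chi(k')|\le2\eta|k-k'|\le2\operatorname{dist}(v,w).
\]
This proves \eqref{eq:Gamma}.

\medskip\noindent\emph{Step 4: defining the recursion.}
Write $\theta=(y,M)\in\R\times\R^{d-1}$. On the set $\Omega=\{(y,\rho\Psi(v)):y\in\R,\ \rho\ge0,\ |v|<n\}$ define
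\[
q=\rho\,[\alpha\Gamma(v,x)-\beta]+\beta\min\{4\rho,|y|\},\qquad F(\theta,x)=\rho\,\Xi(v,x)+q\,\Psi(vx).
\]
Both vanish when $\rho=0$, so they are well defined. We have $|q|\le\rho$ and
\begin{equation}\label{eq:step}
M+\eta F(\theta,x)=(\rho+\eta q)\Psi(vx).
\end{equation}
For a second point $\theta'=(y',\rho'\Psi(w))$, we have $|\rho-\rho'|\le\|\theta-\theta'\|$ and $\rho\|\Psi(v)-\Psi(w)\|\le2\|\theta-\theta'\|$. With \eqref{eq:Gamma} and $\alpha\le1/20$, this gives $|q-q'|\le2\|\theta-\theta'\|$. With \eqref{eq:Xi}, it then gives
\[
\|F(\theta,x)-F(\theta',x)\|\le(40+2+42+2)\|\theta-\theta'\|\le90\|\theta-\theta'\| .
\]
By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Since $F$ depends on $x$ only through $[x]$, we may extend $F(\cdot,x)$ to $\R^d$ one cell at a time.

As $\mu$ is not a point mass, there is a set $E$ with $0<\mu(E)<1$. Put $b(x)=\one_E(x)-\mu(E)$, so that $|b|\ge b_0:=\min\{\mu(E),1-\mu(E)\}$. Let
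\[
f_1(\theta,x)=\big(b(x)-y,\ F(\theta,x)\big).
\]
This map is $91$-Lipschitz, $\|f_1(0,x)\|\le1$, and its mean $\bar f_1$ vanishes at $0$. On $\Omega$, \eqref{eq:step} and $\rho+\eta q\ge0$ give $\Psi(v)^\top F\le q$. Since $\Gamma$ has mean zero,
\[
\theta^\top\bar f_1(\theta)\le-y^2-\beta\rho^2+\beta\rho|y|\le-\tfrac\beta2\|\theta\|^2\qquad\text{on }\Omega .
\]
To enforce this everywhere, let $\hat\theta=\theta/\|\theta\|$, with $\hat0=0$, and set
\[
\tilde f(\theta,x)=f_1(\theta,x)-\big(\hat\theta^\top\bar f_1(\theta)+\tfrac\beta2\|\theta\|\big)_+\,\hat\theta .
\]
Then \eqref{eq:diss} holds, and $\tilde f=f_1$ on $\Omega$. If an $L$-Lipschitz map vanishes at $0$, its product with $\hat\theta$ is $3L$-Lipschitz, because $\|\theta\|\,\|\hat\theta-\hat\theta'\|\le2\|\theta-\theta'\|$. Applying this twice, $\tilde f$ has Lipschitz constant at most $91+3(3\cdot91+1)<1000$.

\medskip\noindent\emph{Step 5: growth of the iterate.}
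Start at $\Theta_0=(0,\Psi(\emptyset))$. By \eqref{eq:step}, for $k\le n$ we have $\Theta_k=(y_k,\rho_k\Psi(v^k))$, where $v^k=([X_0],\ldots,[X_{k-1}])$ and
\[
y_{k+1}=(1-\eta)y_k+\eta b(X_k),\qquad
\frac{\rho_{k+1}}{\rho_k}=1+\eta\Big[\alpha\Gamma(v^k,X_k)-\beta+\beta\min\Big\{4,\frac{|y_k|}{\rho_k}\Big\}\Big].
\]

The coordinate $y$ keeps $\rho$ from decaying before the betting starts. Let $\rho_*=\eta b_0/8$. Since $|y_k|+|y_{k+1}|\ge\eta b_0$, one of any two consecutive times has $|y|\ge4\rho_*$. Before time $jT$ we have $\Gamma=0$. The ratio above is then at least $1-\eta\beta$, and it equals $1+3\eta\beta$ when $|y_k|\ge4\rho_*$ and $\rho_k\le\rho_*$. As $(1-\eta\beta)(1+3\eta\beta)\ge1$, we get
\[
\rho_{k+2}\ge\min\{\rho_k,(1-\eta\beta)^2\rho_*\}\qquad\text{for } k+2\le jT.
\]
Since $\rho_0=1$, it follows that $\rho_{jT}\ge(1-\eta\beta)^3\rho_*\ge\rho_*/2$.

On an active block we drop the nonnegative last term of the ratio, and use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Since $|\alpha\Gamma-\beta|\le3\alpha$ and $\sum_{k\in I_i}\Gamma(v^k,X_k)\ge TG_i-6D$,
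\[
\log\frac{\rho_{(i+1)T}}{\rho_{iT}}\ge\eta\big[\alpha(TG_i-6D)-10\alpha^2T\big]\ge\eta\alpha T(G_i-\delta).
\]
This proves \eqref{eq:build} with $c_0=\rho_*/2$ and $c_1=\eta\alpha T$. \qed

\section{Proof of Theorem~\ref{th:exact}}\label{pf:exact}

Fix finite partitions $\cP_1,\cP_2,\ldots$ of $\cX$, each refining the previous one, that generate its $\sigma$-field. The next lemma shows that finite bets detect the whole bias.

\begin{lemma}\label{le:quant}
Let $\cG_q$ be increasing $\sigma$-fields, and let $\nu$ be a random probability measure that is measurable with respect to $\sigma(\bigcup_q\cG_q)$. Then, almost surely,
\[
\liminf_{q\to\infty}\sum_{A\in\cP_q}\big|\E[\nu(A)\mid\cG_q]-\mu(A)\big|\ge\|\nu-\mu\|_{\TV}.
\]
\end{lemma}

\begin{proof}
For $q\ge q'$, the sum is at least the corresponding sum over $\cP_{q'}$. By martingale convergence, the latter tends to $\sum_{A\in\cP_{q'}}|\nu(A)-\mu(A)|$. This increases to $\|\nu-\mu\|_{\TV}$ as $q'\to\infty$.
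\end{proof}

\noindent\emph{Part (a).}
Assumption~\ref{as:ergo} implies \eqref{eq:bounded} by Theorem~\ref{th:finite}, since $\|Y_n\|\le1$.

Conversely, fix $\delta\in(0,1)$ and take $\kappa$ from Proposition~\ref{prop:build}. Let $\epsilon$ be a stepsize for which the supremum $B$ in \eqref{eq:bounded} is finite, and take the corresponding $T,c_0,c_1$. By \eqref{eq:build} and Markov's inequality, every finite $T$-bet satisfies
\[
\PP\Big(\sum_{i=j}^{j+m-1}G_i>2\delta m\Big)\le Bc_0^{-2}e^{-2c_1\delta m}.
\]
Define $\nu_i$ with the natural filtration. Let $\cG_{q,i}$ be generated by the $\cP_q$-cells of $X_0,\ldots,X_{iT-1}$. On each $A\in\cP_q$, let $h_i$ be the sign of $\E[\nu_i(A)\mid\cG_{q,i}]-\mu(A)$. This is a finite bet, and
\[
\Delta_i^q:=\E[G_i\mid\cG_{q,i}]=\sum_{A\in\cP_q}\big|\E[\nu_i(A)\mid\cG_{q,i}]-\mu(A)\big| .
\]
The gain $G_i$ is $\cG_{q,i+1}$-measurable, so \eqref{eq:azuma} applies to $G_i-\Delta_i^q$. Hence
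\[
\PP\Big(\sum_{i=j}^{j+m-1}\Delta_i^q>3\delta m\Big)\le Bc_0^{-2}e^{-2c_1\delta m}+e^{-\delta^2m/2}.
\]
The right side does not depend on $q$ or $j$. By Lemma~\ref{le:quant} and Fatou's lemma, the same bound holds with $\Delta_i(T)$ in place of $\Delta_i^q$. As $\delta$ is arbitrary, this is Assumption~\ref{as:ergo}.

\medskip\noindent\emph{Part (b).}
Sufficiency is \eqref{eq:mse}. Conversely, \eqref{eq:goal} implies \eqref{eq:bounded}, and hence Assumption~\ref{as:ergo}. For $|h|\le1$, the scalar map $f(\theta,x)=-\theta+[h(x)-\mu(h)]/2$ lies in $\cS(1)$, and
\[
\frac\epsilon2\sum_{k=j}^{j+n-1}[h(X_k)-\mu(h)]=\Theta_{j+n}-\Theta_j+\epsilon\sum_{k=j}^{j+n-1}\Theta_k .
\]
Take $\Theta_0=0$ and $\epsilon=\epsilon_0/n$, where we may assume $\epsilon_0\le1$. By \eqref{eq:goal}, the right side has $L^2$ norm at most $3\sqrt{C\epsilon}$. So Assumption~\ref{as:var} holds with $\tau=\max\{1,36C/\epsilon_0\}$. \qed

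\section{Proof of Theorem~\ref{th:prob}}\label{pf:prob}

\emph{Part (a).}
Fix $T$, let $\eta=\epsilon T\le\delta_\kappa/4$, and apply Proposition~\ref{prop:path} with $\varrho=0$. The sequence $\Delta_i(T)$ is now stationary in $i$. The maximal ergodic inequality, applied backward in time, shows that
\[
\sum_{i=j}^{m-1}\Delta_i\le\delta_\kappa(m-j)\quad\text{for all } j<m,
\]
outside an event of probability at most $\sigma(T)/\delta_\kappa$. Together with \eqref{eq:azuma}, this gives
\[
\PP(\kappa\eta R_m>1)\le\frac{\sigma(T)}{\delta_\kappa}+\sum_{n>1/(2\kappa\eta)}e^{-\delta_\kappa^2n/2}.
\]

Next, let $t=iT$. Since $\|Y_k-Y_t\|\le2\eta$ for $t\le k\le t+T$,
\[
\|Y_{t+T}\|^2\le(1-2\eta)\|Y_t\|^2+2\epsilon\sum_{k\in I_i}Y_t^\top f(0,X_k)+8\eta^2 .
\]
The function $Y_t^\top f(0,\cdot)$ is a bet with $\mu$-mean zero, so the middle term has expectation at most $2\eta\sigma(T)$. By induction $\E\|Y_{iT}\|^2\le\sigma(T)+4\eta$. Hence $\E\|Y_n\|\le\sqrt{\sigma(T)+4\eta}+2\eta$ for all $n$.

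By \eqref{eq:path} and Markov's inequality, the upper limit as $\epsilon\to0$ of the supremum in (a) is at most $\sigma(T)/\delta_\kappa+C'\sqrt{\sigma(T)}/r$, where $C'$ depends only on $\kappa$. Now take the infimum over $T$.

\medskip\noindent\emph{Part (b).}
Let $\delta=(\sigma_*-2p)/3$, and take $\kappa$ and then $T,c_0,c_1$ from Proposition~\ref{prop:build}. Let $\cG_q$ be generated by the $\cP_q$-cells of $X_{-q},\ldots,X_{-1}$. Form the sign bet for block $0$ as in Appendix~\ref{pf:exact}. By Lemma~\ref{le:quant} and Fatou's lemma, its mean gain is at least $\sigma_*-\delta$ for some $q$.

Take $j=q$, use the time shift of this bet on every block $i\ge j$, and bet zero before. This is a finite $T$-bet. The average $\bar G$ of its gains on blocks $j,\ldots,j+m-1$ is at most $2$ and has mean at least $\sigma_*-\delta$. Hence $\PP(\bar G\ge2\delta)\ge(\sigma_*-3\delta)/2=p$. On this event \eqref{eq:build} gives $\|\Theta_{(j+m)T}\|\ge c_0e^{c_1\delta m}$, which exceeds $B$ for large $m$. \qed

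\section{Proof of Theorem~\ref{th:gauss}}\label{pf:gauss}

In part (a), and in the sufficiency half of (d), we allow Gaussian vectors $X_k\sim\mu=N(0,I)$. The density bound is used only through the fact that every finite family $(X_k)_k$ has joint covariance at most $\Lambda I$. Note that $\Lambda\ge1$. The pairs in Remark~\ref{rmk:window} have this property after whitening.

\medskip\noindent\emph{Part (a).}
We use the following case of \cite[Theorem 1]{CDP}. If $X_1,\ldots,X_n$ are jointly Gaussian, each with law $N(0,I)$, and their joint covariance is at most $\Lambda I$, then
\[
\E\prod_k u_k(X_k)\le\prod_k\big(\E\,u_k(X_k)^\Lambda\big)^{1/\Lambda}
\]
for all nonnegative measurable $u_k$. With Hoeffding's lemma, it shows that for deterministic $|h_k|\le1$ and any $n$ distinct times,
\begin{equation}\label{eq:subg}
\E\exp\Big(t\sum_k[h_k(X_k)-\mu(h_k)]\Big)\le e^{\Lambda nt^2/2},\qquad t\in\R .
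\end{equation}
In particular, Assumption~\ref{as:var} holds with $\tau=\Lambda$.

Write $\delta=\delta_\kappa$. Apply Proposition~\ref{prop:path} with $T=\lfloor\delta/(4\epsilon)\rfloor$ and $\varrho=\Lambda\epsilon$. For small $c$ we have $T\ge\delta/(8\epsilon)$ and $\varrho\le1$. Since \eqref{eq:subg} covers only deterministic bets, we count the bets that the iterate can place.

From \eqref{eq:H}, $|H(z,x)-H(z',x)|\le6\kappa\|z-z'\|/\|z\|$ whenever $\|z-z'\|\le\|z\|/2$. So each shell $\{2^l<\|z\|\le2^{l+1}\}$ has a net of at most $C^d$ points such that rounding $z$ to the net changes $H(z,\cdot)$ by at most $\delta/2$. Rounding changes each gain by at most $\delta$.

By \eqref{eq:gron}, $\|Z_{(i+1)T}-Z_{iT}\|\le(2\|Z_{iT}\|+3)/40$. Thus $Z_{(i+1)T}$ either has norm at most $2K$, or lies in the shell of $Z_{iT}$ or an adjacent one. Counting the ball of radius $\varrho$ as one case, this leaves at most $J=\log_2(2K/\varrho)+6$ possibilities for the next shell.

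Consider a window of $n$ blocks that starts at block $j$. If $j=0$ or $\|Z_{jT}\|\le K$, its rounded bets belong to a deterministic list of at most $(JC^d)^n$ sequences. By \eqref{eq:subg} and a union bound, the probability that the window starts in this way and has total gain above $2\delta n$ is at most
\[
(JC^d)^n\,e^{-\delta^2Tn/(2\Lambda)}\le e^{-un},\qquad u:=\frac{\delta^3}{32\Lambda\epsilon}.
\]
Here we used $\log J+d\log C\le u$, which holds when $\Lambda\epsilon d\le c$ and $c$ is small. We may also assume $u\ge2$.

Let $M=e^{\kappa\epsilon TR_m}$. A window of $n$ blocks contributes at most $2n$ to $R_m$, and $4\kappa\epsilon T\le1$. Hence
\[
\E\big[M^2\one\{R_m>0\}\big]\le\sum_{n\ge1}e^{(1-u)n}\le C\Lambda\epsilon .
\]
On $\{R_m>0\}$, bound the bracket in \eqref{eq:path} by $e^{-a\epsilon k}\|\Theta_0\|+2/a$. On $\{R_m=0\}$ we have $M=1$, and we use Lemma~\ref{le:var}. This proves (a).

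\medskip\noindent\emph{Part (b).}
Write $f(\theta,x)=b(x)\theta$. Since $\mu(|x|>2)<0.05$, we have $\mu(b)<-0.05$, and so $f\in\cS(10)$ with $W=\theta^2$. By concavity,
\[
\log(1+\epsilon b(x))\ge\epsilon\log(1+b(x))\ge\epsilon\big(-0.11+0.75\cdot\one\{|x|\ge3\}\big).
\]

As $\lambda$ has no bounded density, there is a sequence of arcs $I$ with $\lambda(I)/|I|\to\infty$. Along it, $n:=\lfloor1/(10|I|)\rfloor\to\infty$ and $1/\lambda(I)=o(n)$. Under the spectral isometry $X_k\leftrightarrow e^{\mathrm ik\omega}$, let $\xi$ be the real part of the Gaussian variable that corresponds to $\one_I/\lambda(I)$. Then
\[
\E\xi^2\le\frac1{\lambda(I)},\qquad m_k:=\E X_k\xi=\frac1{\lambda(I)}\int_I\cos(k\omega)\,\lambda(d\omega).
\]
Fix $\omega_0\in I$. For $0\le k<n$ we have $|m_k-\cos k\omega_0|\le0.1$. If $|\cos t|<1/2$, then $|\cos2t|>1/2$. So for each $k<n/2$, one of the indices $k$ and $2k$ has $|m_\cdot|\ge0.4$. At least $n/4$ indices below $n$ therefore have this property.

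Let $dQ/d\PP$ be proportional to $e^{15\xi}$. Under $Q$ we have $X_k\sim N(15m_k,1)$, so $Q(|X_k|\ge3)\ge0.99$ at those indices. The relative entropy of $Q$ is $\frac{225}2\E\xi^2=o(n)$. By Jensen's inequality,
\[
\log\E(\Theta_n/\Theta_0)^2\ge2\sum_{k<n}\E_Q\log(1+\epsilon b(X_k))-o(n)\ge0.15\,\epsilon n-o(n)\to\infty .
\]

\medskip\noindent\emph{Part (c).}
We use the Kolmogorov--Szeg\H{o} theorem \cite[Chapter XII]{Doob}, which has two cases for a sequence with a spectral density.

If $\int\log\lambda'=-\infty$, every $X_k$ is measurable with respect to $\sigma(X_n:n<0)$. Then $\nu_0$ is atomic, so $\sigma(T)=2$ for all $T$.

Otherwise $X_k=\sum_{l\ge0}B_l\xi_{k-l}$, where the $\xi_n$ are independent standard Gaussians that generate the same past as $X$. Take $\cF_k=\sigma(\xi_n:n<k)$. For $k=iT+l\in I_i$, the law of $X_k$ given $\cF_{iT}$ is $N(\hat X_k,I-V_l)$, where
\[
\hat X_k=\sum_{l'>l}B_{l'}\xi_{k-l'},\qquad V_l=\sum_{l'>l}B_{l'}B_{l'}^\top\to0 .
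\]
Let $d_l=\|N(0,I-V_l)-N(0,I)\|_{\TV}$, which tends to $0$. Let $\bar d_T$ and $\bar v_T$ be the averages of $d_l$ and $\operatorname{tr}V_l$ over $0\le l<T$. Since $\|N(z,I)-N(0,I)\|_{\TV}\le\|z\|$,
\begin{equation}\label{eq:gdelta}
\Delta_i(T)\le\bar d_T+\frac1T\sum_{k\in I_i}\|\hat X_k\| .
\end{equation}
Thus $\sigma(T)\le\bar d_T+\sqrt{\bar v_T}\to0$.

\medskip\noindent\emph{Part (d).}
A bounded density is necessary by (b). An integrable logarithm is then necessary by (c) and Theorem~\ref{th:prob}(b).

For sufficiency, \eqref{eq:subg} gives Assumption~\ref{as:var}, so it remains to verify Assumption~\ref{as:ergo}. We use the moving average and the filtration of part (c). The pairs in Remark~\ref{rmk:window} have such a representation too, after $\xi$ is shifted by one step.

Consider a window of $m$ blocks, put $n=mT$, and stack its vectors $\hat X_k$ into one Gaussian vector $\hat X$. The convolution $\xi\mapsto X$ has operator norm at most $\sqrt\Lambda$ on $\ell^2$. The map $\xi\mapsto X-\hat X$ is block diagonal, and each block is a compression of that convolution. So it too has norm at most $\sqrt\Lambda$. Hence $\hat X$ has covariance at most $4\Lambda I$, while $\E\|\hat X\|^2=n\bar v_T$. Gaussian concentration gives
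\[
\PP\big(\|\hat X\|>\sqrt{n\bar v_T}+r\big)\le e^{-r^2/(8\Lambda)} .
\]
By \eqref{eq:gdelta} and the Cauchy--Schwarz inequality, the average of $\Delta_i(T)$ over the window is at most $\bar d_T+\|\hat X\|/\sqrt n$. Choose $T$ with $\bar d_T+\sqrt{\bar v_T}\le\delta/2$, and take $r=\delta\sqrt n/2$. The average then exceeds $\delta$ with probability at most $e^{-\delta^2Tm/(32\Lambda)}$. This is Assumption~\ref{as:ergo}, and Theorem~\ref{th:exact}(b) completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{RM} H.~Robbins and S.~Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.

\bibitem{KY} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{CM} Z.~Chen and S.~T. Maguluri, ``Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309, 2026.

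\bibitem{BRS} J.~Bhandari, D.~Russo, and R.~Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{Proc. COLT}, 2018.

\bibitem{SY} R.~Srikant and L.~Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{Proc. COLT}, 2019.

\bibitem{CZ} Z.~Chen, S.~Zhang, T.~T. Doan, J.-P. Clarke, and S.~T. Maguluri, ``Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning,'' \emph{Automatica}, vol.~146, 2022.

\bibitem{DMNSW} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, and H.-T. Wai, ``On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning,'' in \emph{Proc. COLT}, 2021.

\bibitem{BCDKM} V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis, and S.~Meyn, ``The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning,'' arXiv:2110.14427, 2021.

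\bibitem{WLG} G.~Wang, B.~Li, and G.~B. Giannakis, ``A multistep Lyapunov approach for finite-time analysis of biased stochastic approximation,'' arXiv:1909.04299, 2019.

\bibitem{IR} I.~A. Ibragimov and Y.~A. Rozanov, \emph{Gaussian Random Processes}. Springer, 1978.

\bibitem{BC} M.~Bravo and R.~Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' \emph{SIAM J. Control Optim.}, vol.~62, 2024.

\bibitem{HM} S.~U. Haque and S.~T. Maguluri, ``Stochastic approximation with unbounded Markovian noise: A general-purpose theorem,'' arXiv:2410.21704, 2024.

\bibitem{Ger} L.~Gerencs\'er, ``Rate of convergence of recursive estimators,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.

\bibitem{GL} L.~Guo and L.~Ljung, ``Exponential stability of general tracking algorithms,'' \emph{IEEE Trans. Automat. Control}, vol.~40, 1995.

\bibitem{GLW} L.~Guo, L.~Ljung, and G.-J. Wang, ``Necessary and sufficient conditions for stability of LMS,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.

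\bibitem{CYOB} S.~Chandak, A.~Yadav, A.~Ozgur, and N.~Bambos, ``Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis,'' arXiv:2603.19648, 2026.

\bibitem{WCK} I-J. Wang, E.~K.~P. Chong, and S.~R. Kulkarni, ``Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms,'' \emph{Adv. Appl. Probab.}, vol.~28, 1996.

\bibitem{Pis} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.

\bibitem{Sch} I.~J. Schoenberg, ``Metric spaces and positive definite functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, 1938.

\bibitem{Kir} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, 1934.

\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol.~280, 2015.

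\bibitem{Doob} J.~L. Doob, \emph{Stochastic Processes}. Wiley, 1953.

\end{thebibliography}

\end{document}
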